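# Limits of rate-adaptive model selection over a collection of misspecified contextual bandit algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in a fixed stochastic contextual bandit environment. Bibaut, Chambaz and van der Laan (2020) match the regret rate of the best base algorithm, provided that every base algorithm converges at a declared rate to the best value in its own class. We determine what remains possible when only the best one does.

Consider two base algorithms with declared rates $T^a$ and $T^b$, where $1/2\le a<b<1$. Any learner that keeps their guarantee has regret $T^{1+a-a/b-o(1)}$ at infinitely many horizons, on a single environment where the second algorithm has regret $O(T^b)$. This exponent is optimal. For masters that combine LinUCB and $\varepsilon$-greedy, it equals $3/4$.

We also show that misspecified LinUCB can have essentially any regret curve. For every nondecreasing $\frac13$-Lipschitz $F$ with $F(0)=0$, there is an i.i.d. environment in dimension four where its regret is almost surely $F(n)+\widetilde O(\sqrt n)$. As a consequence, comparing base algorithms at equal sample sizes can give linear regret, even when one of them never makes a mistake.

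## 1 Introduction

A round of contextual bandit (CB) learning has three steps:

1. a context is drawn from a fixed distribution,
2. the learner sees it and takes one of $K$ actions,
3. the reward of that action, and of no other, is revealed.

In model selection, a master algorithm decides in each round which of several base CB algorithms will act. Its aim is to do about as well as the one that suits the environment best.

In the worst case this has a polynomial price. When CORRAL (Agarwal et al., 2017; Pacchiano et al., 2020a) is tuned to regret $T^a$, its guarantee against a base algorithm with regret $T^b$, $b>a$, is $T^{1+a-a/b}$. Pacchiano et al. (2020a) and Abbasi-Yadkori et al. (2020) show that a black-box master that is not told the best rate must lose something. Marinov and Zimmert (2021) and Zhu and Nowak (2022) prove sharp trade-offs for arbitrary learners. Their hard environments are chosen after the horizon.

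If the environment is fixed first, the price can disappear. The EnsBFC master of Bibaut et al. (2020) compares base algorithms at a common internal sample size and is *rate-adaptive*: it attains the best declared rate, with an environment-dependent constant. The analysis requires a convergence property of every base algorithm, which we call *regularity*. Later gap-dependent bounds also recover the best rate, when the misspecified algorithms are separated from the best one (Cutkosky et al., 2020; Pacchiano et al., 2020b; Lee et al., 2021).

These results constrain the algorithms that one hopes to discard. Bibaut et al. verify regularity for LinUCB when its linear model is correct, yet model selection is needed because the model may be wrong. This raises two questions. The *necessity question* is whether a better master could dispense with the constraint. The *validity question* is whether standard algorithms satisfy it anyway.

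Earlier work on misspecified learning bears on the second question. LinUCB can have linear regret (Ghosh et al., 2017) or sublinear regret (Banerjee and Gopalan, 2023), and its policy can fail to converge (Guo and Xu, 2026). Oscillation is known for Bayesian learners (Nyarko, 1991; Esponda et al., 2021; Dai et al., 2026) and has been observed for a regression-based bandit algorithm (Krishnamurthy et al., 2021). These works do not determine which regret curves can occur.

In this article we answer both questions negatively. We find the exact price of dropping regularity on a fixed environment, with a lower bound that applies to every learner. We then show that LinUCB, in a fixed dimension, realizes every regret curve of bounded slope, up to an error of the order of its own well-specified guarantee. To our knowledge both results are new. The master attaining the upper bound is a variant of that of Cutkosky et al. (2020).

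Section 2 fixes the setting and section 3 describes the algorithms. Section 4 gives the lower and upper bounds, and section 5 treats LinUCB and $\varepsilon$-greedy. The proofs are in the appendix.

## 2 Problem setting

### 2.1 Learners, masters and base algorithms

An environment $\mathcal E$ consists of a context distribution and a reward distribution on $[-1,1]$ for each context and action. Contexts are i.i.d. A *learner* is any randomized rule that chooses an action from the past and the current context. It is not given a horizon.

A *master* is a learner that acts through base algorithms $\mathcal A(1),\dots,\mathcal A(J)$, as in Algorithm 1 of Bibaut et al. Before seeing the context of round $t$, it selects one base algorithm. That algorithm acts, and it alone receives the observation. We write $n(j,t)$ for the number of times $j$ is selected up to round $t$. Equivalently, each base algorithm has an independent infinite run drawn in advance, and the master reveals one step of one run per round.

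### 2.2 Base algorithm regret and regularity

Let $\mathcal V(\pi)$ be the expected reward of a policy $\pi$. At its internal time $n$, algorithm $j$ uses a policy $\pi(j,n)$ from a class $\Pi_j$. Put

$$\mathcal V_j^*=\sup_{\pi\in\Pi_j}\mathcal V(\pi),\qquad \mathrm{CondReg}(j,n)=\sum_{\tau=1}^n\big(\mathcal V_j^*-\mathcal V(\pi(j,\tau))\big).$$

Let $\bar Y(j,n)$ be the average of its first $n$ rewards. Each base algorithm has a declared exponent $a_j\in[1/2,1)$, known to the master, and we set $\beta_j=1-a_j$.

**Definition 1 (Regularity).** Algorithm $j$ is *regular* on $\mathcal E$ if there are $C_0,C_1,C_2,\nu>0$ such that, for all $n\ge1$ and $y\ge0$,

$$P\big[\mathrm{CondReg}(j,n)\ge(C_0+y)n^{a_j}\big]\le C_1\exp(-C_2y^\nu).$$

This is Assumption 1 of Bibaut et al. for algorithm $j$, after substituting $y=xn^{\beta_j}$ and adjusting constants. As in their work, the constants may depend on $\mathcal E$ and are not given to the master.

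### 2.3 Learner regret and rate adaptivity

Let $\mathcal V^*=\max_j\mathcal V_j^*$, $\mathcal J=\{j:\mathcal V_j^*=\mathcal V^*\}$ and $a_*=\min_{j\in\mathcal J}a_j$. A learner with rewards $Y(t)$ has

$$\mathrm{pseudoReg}(T)=T\mathcal V^*-E\sum_{t\le T}Y(t).$$

Its *exponent* on $\mathcal E$ is $\limsup_{T\to\infty}\log(1\vee\mathrm{pseudoReg}(T))/\log T$.

**Definition 2 (Rate adaptivity).** A learner is *rate-adaptive* if its exponent is at most $a_*$ on every environment where all base algorithms are regular.

This is slightly weaker than the guarantee in Theorem 1 of Bibaut et al., so our lower bounds apply to every procedure with that guarantee.

In all our examples, each $\Pi_j$ is the class of all policies. The pseudo regret is then the expected sum of the *gaps* of the chosen actions. The gap of an action is the amount by which its mean reward falls short of the best mean reward in that context.

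## 3 Algorithm descriptions

**EnsBFC.** With probability $p_t$, round $t$ is an exploration round and a uniformly random base algorithm is selected. Otherwise EnsBFC selects a maximizer of $\bar Y(j,n)-c_1n^{-\beta_j}$ at $n=\underline n(t)$. Here $c_1>0$, and $\underline n(t)$ is the smallest number of exploration rounds given to any base algorithm so far.

**Shifted UCB.** This master has a parameter $s\in[1/2,1)$. Put

$$\ell_t=\exp\sqrt{\log t},\qquad \delta_j(t)=t^{-s\beta_j/a_j}.$$

> **Algorithm 1.** Select each base algorithm once. In each later round $t$, select a maximizer of
> $$\bar Y(j,n_j)+\ell_t\big(n_j^{-\beta_j}-\delta_j(t)\big),\qquad n_j=n(j,t-1).$$

Shifted confidence bounds are due to Lattimore (2015), and their use for model selection to Cutkosky et al. (2020). The version above needs neither a horizon nor the constants of Definition 1.

**LinUCB.** Each context assigns a feature vector to each action. Let $\phi_\tau$ and $Y_\tau$ be the chosen feature and the reward at internal time $\tau$. At time $n$, LinUCB takes an action whose feature maximizes the index

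$$I_n(\phi)=\phi^\top\hat\theta_n+\alpha_n\|\phi\|_{V_n^{-1}},\qquad V_n=\lambda I+\sum_{\tau<n}\phi_\tau\phi_\tau^\top,\qquad \hat\theta_n=V_n^{-1}\sum_{\tau<n}\phi_\tau Y_\tau.$$

Ties are broken arbitrarily. Throughout, $\lambda>0$ and $(\alpha_n)$ is any deterministic, positive, nondecreasing sequence with

$$\alpha_n=O(\log n),\qquad \alpha_{n+1}/\alpha_n=1+o(1/n).$$

This covers constant radii and the explicit $\sqrt{\log n}$ radius of Abbasi-Yadkori et al. (2011). The declared exponent is $1/2$.

**$\varepsilon$-greedy.** On a countable context space, this algorithm explores at internal time $n$ with probability $n^{-1/3}$, by taking a uniformly random action. Otherwise it takes the action with the largest empirical mean in the current context. Empty means are $0$, and ties go to action 1. The declared exponent is $2/3$.

## 4 Regret guarantees when only the best base algorithm is regular

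Define

$$\Gamma(s,b)=1+s-s/b.$$

If $s<b$, then $\Gamma(s,b)-b=(1-b)(1-s/b)>0$.

**Theorem 1 (Lower bound for every learner).** *Let $1/2\le a<b<1$. There are two base algorithms with $a_1=a$ and $a_2=b$, and a family $\mathfrak E$ of two-action environments, with the following properties.*

1. *$\mathcal A(2)$ is regular on every member of $\mathfrak E$, with the same constants, and $2\in\mathcal J$.*
2. *Let $s\in[a,b)$. If a learner has exponent at most $s$ on every member where both base algorithms are regular, then it has exponent at least $\Gamma(s,b)$ on some member.*

*In particular, every rate-adaptive learner has exponent at least $\Gamma(a,b)>b$ on an environment where $\mathcal A(2)$ alone has regret $O(T^b)$.*

**Theorem 2 (Matching upper bound).** *Run Algorithm 1 with any $J$ base algorithms on any environment.*

1. *If every $j\in\mathcal J$ is regular, then $\mathrm{pseudoReg}(T)=O(T^{s\vee a_*})$.*
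2. *If some $j\in\mathcal J$ is regular, then the exponent is at most $s\vee\Gamma(s,a_j)$.*

**Remark 1.** With $s=\min_ja_j$, Algorithm 1 is rate-adaptive. For two base algorithms, it attains the trade-off of Theorem 1 at every $s\in[a,b)$.

**Remark 2.** The learner in Theorem 1 need not be a master. It may know $\mathfrak E$ and the code of both base algorithms. It may also share data between them, restart them or ignore them.

### 4.1 Comments on the nature of the result: fixed horizon vs. fixed environment

The exponent $\Gamma$ is the one in CORRAL's worst-case bound. What Theorem 1 adds is the order of the quantifiers: one environment is bad at infinitely many horizons.

This does not follow from a minimax lower bound. When all base algorithms are regular, no such environment exists for Algorithm 1 with $s=a$, whatever its worst-case regret at each horizon. A single irregular base algorithm brings back the whole worst-case price.

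## 5 Regret of some existing CB algorithms

The base algorithms of Theorem 1 are designed for the proof. We now turn to standard ones.

**Theorem 3 (LinUCB realizes every regret curve).** *Let $F(0)=0$ and $0\le F(n+1)-F(n)\le1/3$ for all $n\ge 0$. There is an environment with three actions and features in $[-1,1]^4$, in which action 2 is always optimal, such that LinUCB almost surely satisfies*

$$\mathrm{CondReg}(n)=F(n)+\widetilde O(\sqrt n).$$

Here $\widetilde O$ hides a fixed power of $\log n$ and a finite random constant.

**Remark 3.** Every conditional regret curve is nondecreasing and $2$-Lipschitz. Apart from the value of the Lipschitz constant, LinUCB therefore obeys no further constraint above the scale $\sqrt n$. Its regret can grow like $n^{0.9}$ or $n/\log n$. It can also be $\widetilde O(\sqrt n)$ at infinitely many times and linear at infinitely many others.

**Remark 4.** Multiplying the rewards by $\epsilon$ changes the actions of LinUCB in the same way as dividing $\alpha_n$ by $\epsilon$. Hence every curve $\epsilon F$ occurs in an environment within $\epsilon$ of a linear model in supremum norm.

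In the construction, one confidence width acts as a clock, and rare contexts store $F$. These contexts adjust one coordinate of $\hat\theta_n$ so that a frequent bad action looks attractive when the accumulated regret falls behind $F(n)$.

The next result needs the accuracy of Theorem 3. An error of $o(n)$ would swamp the penalties that EnsBFC uses in its comparison.

**Theorem 4 (Linear regret of fair comparison).** *Let $p_t\to0$ and $\sum_tp_t=\infty$, and let $\mathcal A(1)$ be LinUCB. There is an environment such that, for every $c_1>0$ and every $\mathcal A(2)$ with $a_2>1/2$, EnsBFC satisfies*

$$\limsup_{T\to\infty}\mathrm{pseudoReg}(T)/T\ge1/3.$$

*This includes the case where $\mathcal A(2)$ always takes an optimal action.*

Finally, we consider the two kinds of base algorithm that Bibaut et al. combine in their simulations.

**Theorem 5 (LinUCB with $\varepsilon$-greedy).** *There is a family of two-action environments, with features in dimension two, on which $\varepsilon$-greedy is regular with uniform constants, and for which the following holds. Every rate-adaptive master over LinUCB and $\varepsilon$-greedy has exponent at least $3/4$ on some member of the family.*

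Since $\Gamma(1/2,2/3)=3/4$, Theorem 2 shows that this exponent is optimal.

## 6 Discussion

The guarantee of Bibaut et al. cannot be extended to collections in which only the best algorithm is regular. For declared exponents $1/2$ and $2/3$, the largest exponents over fixed environments are as follows.

| Master | Both regular, $a_*=1/2$ | Second regular and in $\mathcal J$, first arbitrary |
|---|---|---|
| EnsBFC | $1/2$ | $1$ |
| Best rate-adaptive master | $1/2$ | $3/4$ |

The results have two limitations. First, Theorems 1 and 5 use the fact that the regularity constants of the first algorithm are unknown. They do not apply to a master that must be fast only when a fully specified bound holds. Second, the environment of Theorem 3 has infinitely many contexts and deterministic rewards, and it depends on $(\alpha_n)$. We do not know which curves occur when every reward is noisy.

## Broader Impact

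This work is theoretical. It shows that a long record of good performance by a misspecified bandit algorithm need not continue, even in a stationary environment. Systems that choose among such algorithms should keep monitoring the one they deploy.

## A Proof of theorem 1

We use the Orlicz norm $\|Z\|_{\psi_1}=\inf\{c>0:Ee^{|Z|/c}\le2\}$. By Markov's inequality, a bound $\|\mathrm{CondReg}(j,n)\|_{\psi_1}=O(n^{a_j})$ implies regularity.

**The environments.** For $k\ge1$, let

$$\gamma=\frac{1-b}{b}\in(0,1),\qquad r_k=2^k,\qquad \mu_k=(2^\gamma-1)r_k^{-\gamma}.$$

Then $\sum_k\mu_k=1$. Let $\mathbb F_k$ be the field with $q_k=2^{5k}$ elements. A context is a pair $(k,\xi)$, where the *level* $k$ has probability $\mu_k$ and $\xi$ is uniform on $\mathbb F_k$.

Fix an injection $h_k:\mathbb F_k\to[-1,1]$ with a quarter of its values in $[1/2,1]$ and the rest in $[-1,-1/2]$. Its average is at most $-1/8$.

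Action 1 always pays $0$. Each level is of one of two types:

- *Noisy*: action 2 pays $h_k(\zeta)$, for a fresh uniform $\zeta\in\mathbb F_k$.
- *Coded* by a polynomial $f$ over $\mathbb F_k$ of degree less than $r_k$: action 2 pays $h_k(f(\xi))$.

The family $\mathfrak E$ contains all choices of types and polynomials. Call a member *finite* if it has finitely many coded levels.

**The base algorithms.** At level $k$, algorithm $j$ plays action 1 until its internal time $n$ satisfies $n^{a_j}\ge r_k$. It then *opens* the level and plays action 2 there until it has seen $r_k$ distinct values of $\xi$.

Next it inverts $h_k$ and interpolates a polynomial $\hat f$ of degree less than $r_k$ through the first observation at each of these points. From then on, it plays action 2 exactly when $h_k(\hat f(\xi))>0$. If such a play ever pays something other than $h_k(\hat f(\xi))$, it returns to action 1 at this level forever.

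**Step 1: regularity.** We first bound the conditional regret at level $k$ after it is opened.

There are $r_k$ waits for a new value of $\xi$. Each round of a wait costs at most $\mu_k$ and ends the wait with probability at least $\mu_k/2$. After these waits a coded level costs nothing. A noisy level has one more wait, for a wrong prediction. If $v$ is the probability per round of playing action 2 at this level, each round of that wait costs at most $v$ and ends it with probability at least $v/2$.

A wait with cost at most $v\le1$ per round and stopping probability at least $v/2$ has total cost above $x$ with probability at most $e^{-(x-1)/2}$. By the triangle inequality, the cost of level $k$ after opening therefore has $\psi_1$-norm $O(r_k)$. The levels opened by time $n$ have $\sum r_k\le2n^{a_j}$, so their total cost after opening has norm $O(n^{a_j})$, uniformly over $\mathfrak E$.

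Before opening, a noisy level costs nothing, and a coded level costs at most $\mu_k\min(n,r_k^{1/a_j})$. For $j=2$ we have $\mu_kr_k^{1/b}\le r_k$, so these costs sum to at most

$$\sum_{k:\,r_k\le n^b}r_k+n\sum_{k:\,r_k>n^b}\mu_k\le4n^b.$$

This proves part 1. For $j=1$, these costs have a bounded sum on each finite environment. Both algorithms are thus regular on every finite environment.

**Step 2: one bad horizon.** Take a learner as in part 2, a finite environment $\mathcal E$, and $s'\in(s,b)$. For a large noisy level $k$, put $T=\lceil r_k^{1/s'}\rceil\le4^k$. Limits in this step are as $k\to\infty$.

Let $N$ count the plays of action 2 at level $k$ up to round $T$. Each has gap at least $1/8$. The learner has exponent at most $s$ on $\mathcal E$, so

$$EN\le8\,\mathrm{pseudoReg}(T)=o(T^{s'})=o(r_k).$$

Let $B$ be the event that $N<r_k$ and no context of level $k$ repeats by round $T$. A repeat has probability at most $T^2/q_k\le2^{-k}$. Hence $P_{\mathcal E}(B)\to1$.

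Let $\mathcal E_f$ be $\mathcal E$ with level $k$ coded by $f$, and draw $f$ uniformly. By interpolation, the values of $f$ at any $r_k$ distinct points are independent and uniform (Joffe, 1974). Every history in $B$ therefore has the same probability under $\mathcal E$ as under the mixture of the $\mathcal E_f$. It follows that $E_fP_{\mathcal E_f}(B)\to1$.

By pairwise independence, the fraction of $\xi$ with $h_k(f(\xi))>0$ has mean $1/4$ and variance at most $1/q_k$. So for large $k$ there is an $f$ for which this fraction is at least $1/5$ and $P_{\mathcal E_f}(B)\ge0.9$.

Since $1/s'-\gamma>1$, we have $r_k=o(T\mu_k)$. With probability tending to one, at least $T\mu_k/6$ of the first $T$ contexts are at level $k$ and have $h_k(f(\xi))>0$. On $B$, the learner plays action 1 in all but at most $r_k$ of them, each time with gap at least $1/2$. Thus for large $k$, with probability at least $3/4$ under $\mathcal E_f$,

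$$\text{the gaps at level $k$ up to round $T$ sum to at least }\ \frac{T\mu_k}{20}\ \ge\ \frac{2^\gamma-1}{20}\,T^{1-s'\gamma}.\tag{1}$$

**Step 3: one environment.** We combine the bad horizons in the manner of individual lower bounds in nonparametric regression (Györfi et al., 2002, chapter 3).

Let $\mathcal E_0$ have no coded level, and choose $s_i\downarrow s$ in $(s,b)$. Apply step 2 to $\mathcal E_{i-1}$ and $s_i$ to obtain a level $k_i$, a horizon $T_i$ and a finite environment $\mathcal E_i$. At each stage take $k_{i+1}>k_i$ so large that $T_i\sum_{k\ge k_{i+1}}\mu_k\le1/4$.

Let $\mathcal E_\infty\in\mathfrak E$ contain all these modifications. It differs from $\mathcal E_i$ only at levels $k\ge k_{i+1}$, and such a level appears by round $T_i$ with probability at most $1/4$. The $i$-th event (1) therefore has probability at least $1/2$ under $\mathcal E_\infty$. Since gaps are nonnegative,

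$$\mathrm{pseudoReg}(T_i)\ge\frac{2^\gamma-1}{40}\,T_i^{1-s_i\gamma}\quad\text{for every }i.$$

The exponent on $\mathcal E_\infty$ is at least $1-s\gamma=\Gamma(s,b)$. ∎

## B Proof of theorem 2

Write $\bar{\mathcal V}(i,n)=n^{-1}\sum_{\tau\le n}\mathcal V(\pi(i,\tau))$. The pseudo regret is the expected sum over $i$ of the *contributions* $n(\mathcal V^*-\bar{\mathcal V}(i,n))$ at $n=n(i,T)$.

Let $\Omega_t$ be the event that, for all $n\le t$:

- $|\bar Y(i,n)-\bar{\mathcal V}(i,n)|\le\ell_tn^{-1/2}/4$ for every $i$;
- $\mathrm{CondReg}(i,n)\le\ell_tn^{a_i}/4$ for every regular $i$.

The sequence $\ell_t$ outgrows every power of $\log t$. Azuma–Hoeffding and Definition 1 therefore give $P(\Omega_t^c)=O(t^{-3})$. Let $t_*$ be the larger of $J$ and the last $t$ at which $\Omega_t$ fails. Then $Et_*<\infty$.

Let $j\in\mathcal J$ be regular and let $t>t_*$. The index of $j$ is at least $\mathcal V^*-\ell_t\delta_j(t)$. If $i$ is selected in round $t$ and $n=n(i,t-1)$, comparing the two indices gives

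$$\mathcal V^*-\bar{\mathcal V}(i,n)\le\ell_t\big(2n^{-\beta_i}-\delta_i(t)+\delta_j(t)\big).\tag{2}$$

**Part 2.** Let $t\le T$ be the last round in which $i$ is selected. If $t\le t_*$, the contribution of $i$ is at most $2t_*$.

Otherwise multiply (2) by $n$. The term $n(2n^{-\beta_i}-\delta_i(t))$ is positive only if $n<2^{1/\beta_i}t^{s/a_i}$, and then it is at most $2n^{a_i}=O(T^s)$. Also $n\delta_j(t)\le T^{\Gamma(s,a_j)}$. The last selection adds at most $2$. Summing over $i$ and taking expectations gives

$$\mathrm{pseudoReg}(T)=O\big(\ell_TT^{s\vee\Gamma(s,a_j)}\big),$$

and $\ell_T=T^{o(1)}$.

**Part 1.** Take $j\in\mathcal J$ with $a_j=a_*$. The left side of (2) is at least $\Delta_i=\mathcal V^*-\mathcal V_i^*\ge0$. Consider rounds $t>t_*\vee t_0$, for a large deterministic $t_0$. There are three cases.

- *$i\notin\mathcal J$.* Here $\ell_t\delta_j(t)\le\Delta_i/2$, so (2) forces $n\le(4\ell_T/\Delta_i)^{1/\beta_i}=T^{o(1)}$.
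- *$i\in\mathcal J$ and $a_i>a_*$.* Here $\delta_j(t)\le\delta_i(t)/2$, so (2) forces $n\le4^{1/\beta_i}T^{s/a_i}$. Since $\mathrm{CondReg}(i,\cdot)$ is nondecreasing, regularity bounds the expected contribution by $O(T^s)$.
- *$i\in\mathcal J$ and $a_i=a_*$.* The expected contribution is at most $E\,\mathrm{CondReg}(i,T)=O(T^{a_*})$.

The first $t_*\vee t_0$ rounds add $O(1)$ in expectation. ∎

## C Proof of theorem 3

The proof uses two elementary lemmas.

**Lemma 1 (Counting).** *Let $(A_\tau)$ be adapted events, with conditional probabilities $q_\tau$ given the past. Put $N=\sum_{m\le\tau<n}\mathbf 1_{A_\tau}$ and $Q=\sum_{m\le\tau<n}q_\tau$. Almost surely, uniformly in $m\le n$,*

$$Q/2-O(\log n)\le N\le2Q+O(\log n),\qquad |N-Q|=O\big(\sqrt{n\log n}\big).$$

*Proof.* Conditionally on the past, $Ee^{\mathbf 1_{A_\tau}}\le e^{2q_\tau}$ and $Ee^{-\mathbf 1_{A_\tau}}\le e^{-q_\tau/2}$. So each of $N-2Q$ and $Q/2-N$ exceeds $4\log n$ with probability at most $n^{-4}$. By Azuma–Hoeffding, $|N-Q|>\sqrt{8n\log n}$ has probability at most $2n^{-4}$. Sum over $m\le n$ and apply Borel–Cantelli. ∎

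**Lemma 2 (Feedback).** *Let $(L_n)$ be nonnegative and nondecreasing. Suppose that $|x_n-\sum_{\tau<n}y_\tau|\le L_n$ and $|y_n|\le1$ for all $n\ge1$. Suppose also that $y_n\le0$ whenever $x_n>L_n$, and $y_n\ge0$ whenever $x_n<-L_n$. Then $|x_n|\le3L_n+1$.*

*Proof.* If $x_n>L_n$, let $m<n$ be the last index with $x_m\le L_m$. It exists because $|x_1|\le L_1$. Then $x_n\le x_m+y_m+L_m+L_n\le3L_n+1$. The other side is symmetric. ∎

### The environment

Let $\kappa=1/200$. Define two distribution functions by

$$\Phi(x)=\frac1{\log(e/x)},\qquad \Psi(x)=x\log(e/x),\qquad x\in(0,1],$$

extended by $0$ on the left and by $1$ on the right. Define deterministic sequences by $H_1=1$ and

$$w_n=\frac{\alpha_n}{\sqrt{H_n}},\qquad H_{n+1}=H_n+\kappa+\frac{\Phi(w_n)}6,\qquad G_n=\frac n3+F(n),\qquad g_n=\frac{2\alpha_n}{\sqrt{G_n}}.$$

Since $H_n\ge\kappa n$, we have $w_n\to0$, and hence $H_{n+1}-H_n\to\kappa$. Using $\alpha_{n+1}/\alpha_n=1+o(1/n)$, we get

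$$w_n-w_{n+1}=\big(\tfrac12+o(1)\big)\frac{w_n}n,\qquad g_n-g_{n+1}=(\chi_n+o(1))\frac{g_n}n,$$

where $\chi_n=n(G_{n+1}-G_n)/(2G_n)\in[1/4,1]$. Moreover $g_n/w_n=2\sqrt{H_n/G_n}$ and $n/3\le G_n\le2n/3$. All limit points of $(g_n-g_{n+1})/(w_n-w_{n+1})$ therefore lie in

$$\big[\sqrt{3\kappa/2},\ 4\sqrt{3\kappa}\big]\subset(1/12,\,1/2).$$

Linear interpolation gives a continuous function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, all slopes in $[1/12,1/2]$, and $\psi(w_n)=g_n$ for all large $n$.

There are seven kinds of context. Each entry below is a pair (feature, reward), and $e_1,\dots,e_4$ is the standard basis. The last two kinds carry a parameter drawn from the indicated distribution.

| Context | Probability | Action 1 | Action 2 | Action 3 |
|---|---|---|---|---|
| fixed 1 | $\kappa$ | $(e_1,0)$ | $(e_1,0)$ | $(e_1,0)$ |
| fixed 2 | $\frac1{12}-\kappa$ | $(e_2,1)$ | $(e_2,1)$ | $(e_2,1)$ |
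| fixed 3 | $\frac13$ | $(e_3,0)$ | $(e_3,0)$ | $(e_3,0)$ |
| fixed 4 | $\frac1{12}-\kappa$ | $(e_4,1)$ | $(e_4,1)$ | $(e_4,1)$ |
| probe | $\frac13$ | $(-e_3,0)$ | $(0,1)$ | $(0,1)$ |
| pump, $u\sim\Psi$ | $\kappa$ | $(e_3,1)$ | $(ue_4,1)$ | $(ue_4,1)$ |
| tape, $z\sim\Phi$ | $\frac16$ | $(e_3,-1)$ | $(\psi(z)e_2,\ \psi(z))$ | $(e_1+(\psi(z)-z)e_2,\ \psi(z)-z)$ |

Action 2 is optimal in every context. We call a play of action 1 a *raise* in a pump context and a *drop* in a tape context. Let $q_n^+$ and $q_n^-$ be the conditional probabilities of a raise and of a drop in round $n$.

All statements below hold almost surely, for $n$ beyond a finite random time. Implicit constants may depend on the sample path, but not on $n$ or $z$. Put

$$\eta_n=\frac{\alpha_n}{\sqrt n},\qquad \rho_n=\frac{\log^6n}n,\qquad\text{so that}\qquad \eta_n^2=o(\rho_n),\quad\rho_n=o(\eta_n).$$

### Step 1: the indices

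The matrix $V_n$ is block diagonal, with blocks $\{1,2\}$, $\{3\}$ and $\{4\}$. The fixed contexts make all its eigenvalues of order $n$. Let $B_n$ be the number of raises minus the number of drops before round $n$, and put

$$S_n=(V_n)_{33},\qquad W_n=\alpha_n\|e_1\|_{V_n^{-1}}\asymp\eta_n,\qquad U_n=I_n(e_3)=\frac{B_n}{S_n}+\frac{\alpha_n}{\sqrt{S_n}}.$$

In the probe context, actions 2 and 3 have index $0$, and action 1 has index

$$I_n(-e_3)=2\alpha_n/\sqrt{S_n}-U_n.\tag{3}$$

Observations in block $\{4\}$ have features in $(0,1]$ and reward $1$, so $1/2\le I_n(e_4)=O(1)$. Since $u$ has a continuous law,

$$q_n^+=\kappa\,\Psi\big(U_n/I_n(e_4)\big).\tag{4}$$

Every observation in block $\{1,2\}$ has reward exactly $\phi^\top e_2$. On this block, $\hat\theta_n=e_2-\lambda V_n^{-1}e_2=e_2+O(1/n)$. By the triangle inequality for $\|\cdot\|_{V_n^{-1}}$, the indices of actions 2 and 3 in the tape context $z$ are

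$$\psi(z)\qquad\text{and}\qquad\psi(z)+W_n-z,\tag{5}$$

up to errors $O(\eta_nz+1/n)$. Write $d=|z-W_n|$. The errors are $O(\eta_nd+\eta_n^2)$, and hence at most $(d+\rho_n)/100$. Therefore

$$\text{if }d>\rho_n,\text{ action 3 has a larger index than action 2 exactly when }z<W_n.\tag{6}$$

Let $M_n(z)$ be the larger of these two indices. By the slope bounds, $\psi(z)+(W_n-z)_+-\psi(W_n)$ lies in $[d/12,d]$. Hence

$$\psi(W_n)+d/20-\rho_n\ \le\ M_n(z)\ \le\ \psi(W_n)+2d+\rho_n.\tag{7}$$

### Step 2: $U_n$ follows $\psi(W_n)$

We show that $E_n=U_n-\psi(W_n)$ is $O(\rho_n)$. Put

$$D_n=S_nE_n=B_n+\alpha_n\sqrt{S_n}-S_n\psi(W_n).$$

We have $V_{n+1}^{-1}-V_n^{-1}=O(n^{-2})$ and $\alpha_{n+1}-\alpha_n=O(\alpha_n/n)$, so $W_{n+1}-W_n=O(\eta_n/n)$. Also $0\le S_{n+1}-S_n\le1$. Thus

$$D_{n+1}-D_n=\mathbf 1\{\text{raise}\}-\mathbf 1\{\text{drop}\}+O(\eta_n).\tag{8}$$

**Upper bound.** We claim that

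$$E_n>3\rho_n\quad\Longrightarrow\quad q_n^-\gtrsim\eta_n\log^2n\ \text{ and }\ q_n^-\ge10q_n^+.\tag{9}$$

By (7), every tape context with $d\le\rho_n$ then produces a drop. For $x\asymp\eta_n$, the density $\Phi'(x)=1/(x\log^2(e/x))$ is of order $1/(\eta_n\log^2n)$. Hence

$$q_n^-\gtrsim\frac{\rho_n}{\eta_n\log^2n}\gtrsim\eta_n\log^2n.$$

If $U_n\le3W_n$, then (4) gives $q_n^+=O(\eta_n\log n)$, and (9) follows.

If $U_n>3W_n$, consider any tape context $z\le U_n$. Both quantities in (5) are at most $U_n/2$, and their errors are less than $U_n/2$. Such a context produces a drop, so $q_n^-\ge\Phi(U_n)/6$. By concavity of $\Psi$ on $[0,\infty)$, and because $x\log^2(e/x)\le4/e$ on $(0,1]$,

$$q_n^+\le\kappa\Psi(2U_n)\le2\kappa\Psi(U_n)\le3\kappa\Phi(U_n)\le18\kappa\,q_n^-.$$

This proves (9).

Fix $n_0$ large. For $n>n_0$, let $m$ be the smallest integer in $[n_0,n]$ such that $E_\tau>3\rho_\tau$ for all $m\le\tau<n$. Either $m=n_0$ or $E_{m-1}\le3\rho_{m-1}$, so $D_m\le O(\log^6n)$. By (8) and Lemma 1,

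$$D_n\le D_m+\sum_{m\le\tau<n}\big(2q_\tau^+-q_\tau^-/2+O(\eta_\tau)\big)+O(\log n).$$

Every summand is negative by (9). Thus $D_n\le O(\log^6n)$.

**Lower bound.** We first show that $U_n\gtrsim\eta_n$. By (7), a drop in round $m\ge n_0$ requires

$$U_m\ge\psi(W_m)-\rho_m\ge c\,\alpha_m/\sqrt{S_m}$$

for a constant $c\in(0,1)$. This gives $B_m\ge-(1-c)\alpha_m\sqrt{S_m}$. Only drops decrease $B_n$, and $\alpha_n\sqrt{S_n}$ is nondecreasing. Considering the last drop in $[n_0,n)$, if there is one, we get

$$B_n\ge-(1-c)\alpha_n\sqrt{S_n}-O(1).$$

Hence $U_n\gtrsim\eta_n$, and (4) gives $q_n^+\gtrsim\eta_n\log n$.

Enlarge $n_0$. Now let $m$ be the smallest integer in $[n_0,n]$ such that $E_\tau<-\rho_\tau$ for all $m\le\tau<n$. Then $D_m\ge-O(\log^6n)$, and by (7) no drop occurs in $[m,n)$. By (8) and Lemma 1,

$$D_n\ge D_m+\sum_{m\le\tau<n}\big(q_\tau^+/2-O(\eta_\tau)\big)-O(\log n)\ge-O(\log^6n).$$

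Dividing both bounds by $S_n$ gives

$$U_n=\psi(W_n)+O(\rho_n).\tag{10}$$

By (7) and (10), drops occur only when $d=O(\rho_n)$. Together with (4), (6) and the estimate of $\Phi'$, this has three consequences:

- **(a)** $q_n^+$ and $q_n^-$ are $\widetilde O(n^{-1/2})$;
- **(b)** action 3 is played in a tape context with conditional probability $\Phi(W_n)/6+\widetilde O(n^{-1/2})$;
- **(c)** every such play has $z\le W_n+\rho_n=\widetilde O(n^{-1/2})$.

### Step 3: $W_n$ follows $w_n$

By (c), $(V_n)_{12}=\widetilde O(\sqrt n)$. Hence

$$C_n:=\frac1{(V_n^{-1})_{11}}=(V_n)_{11}-\frac{(V_n)_{12}^2}{(V_n)_{22}}=(V_n)_{11}+\widetilde O(1).$$

The quantity $(V_n)_{11}-\lambda$ counts the contexts "fixed 1" and the plays of action 3 in tape contexts. By (b) and Lemma 1,

$$C_n-H_n=\sum_{\tau<n}\frac{\Phi(W_\tau)-\Phi(w_\tau)}6+\widetilde O(\sqrt n).$$

Recall that $W_\tau=\alpha_\tau/\sqrt{C_\tau}$ and $w_\tau=\alpha_\tau/\sqrt{H_\tau}$. The summand is therefore nonpositive when $C_\tau>H_\tau$ and nonnegative when $C_\tau<H_\tau$. Lemma 2 gives $C_n-H_n=\widetilde O(\sqrt n)$, so $W_n=w_n+\widetilde O(1/n)$. By (10) and $\psi(w_n)=g_n$,

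$$U_n=2\alpha_n/\sqrt{G_n}+\widetilde O(1/n).\tag{11}$$

### Step 4: the regret follows $F$

Let $\pi_\tau$ be the conditional probability of action 1 in round $\tau$, given the past and a probe context. Put

$$y_\tau=\pi_\tau/3-\big(F(\tau)-F(\tau-1)\big),\qquad x_n=\sum_{\tau<n}y_\tau.$$

The quantity $S_n-\lambda$ counts the contexts "fixed 3", the plays of action 1 in probe contexts, the raises and the drops. By (a) and Lemma 1,

$$S_n-G_n=x_n+\widetilde O(\sqrt n).$$

By (3) and (11),

$$I_n(-e_3)=2\alpha_n\big(S_n^{-1/2}-G_n^{-1/2}\big)+\widetilde O(1/n).$$

The first term has the sign of $G_n-S_n$, and its absolute value is at least a constant times $n^{-3/2}|G_n-S_n|$. So there is a nondecreasing $L_n=\widetilde O(\sqrt n)$ such that $\pi_n=0$ when $x_n>L_n$, and $\pi_n=1$ when $x_n<-L_n$. Adding a constant to $L_n$ makes this true for all $n\ge1$.

The increments of $F$ lie in $[0,1/3]$, so $y_n\le0$ in the first case and $y_n\ge0$ in the second. Lemma 2 gives $x_n=\widetilde O(\sqrt n)$.

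Only three kinds of play have a positive gap. Action 1 in a probe context has gap $1$, a drop has gap at most $2$, and action 3 in a tape context has gap $z$. By (a) and (c), round $\tau$ has conditional regret $\pi_\tau/3+\widetilde O(\tau^{-1/2})$. Summing over $\tau\le n$,

$$\mathrm{CondReg}(n)=F(n)+x_{n+1}+\widetilde O(\sqrt n)=F(n)+\widetilde O(\sqrt n).\qquad∎$$

## D Proof of theorem 4

Let $\Lambda(t)=\sum_{\tau\le t}p_\tau$, so that $\Lambda(t)\to\infty$ and $\Lambda(t)=o(t)$. Put $T_0=1$. For $k\ge1$, choose an integer $t_k>T_{k-1}$ so large that, with $T_k=kt_k$,

$$\Lambda(t_k)\ge4T_{k-1}^2,\qquad \Lambda(T_k)\le t_k.$$

Let $F(n)-F(n-1)$ equal $1/3$ for $n\in\bigcup_k(t_k,T_k]$ and $0$ otherwise. Take the environment of Theorem 3 for this $F$.

We argue almost surely and for large $k$. By the strong law for independent Bernoulli variables, $\underline n(t)\sim\Lambda(t)/2$. So for $t\in(t_k,T_k]$, the comparison time $n=\underline n(t)$ lies in $[T_{k-1}^2,t_k]$. At such a time, $F(n)\le T_{k-1}\le\sqrt n$. Theorem 3 and Azuma–Hoeffding then give

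$$\bar Y(1,n)\ge\mathcal V^*-\widetilde O(n^{-1/2}),\qquad \bar Y(2,n)\le\mathcal V^*+\widetilde O(n^{-1/2}).$$

Since $\beta_2<1/2$, the penalty $c_1n^{-\beta_2}$ dominates these errors and the penalty of LinUCB. Hence LinUCB is selected in every exploitation round in $(t_k,T_k]$.

At most $2\Lambda(T_k)\le2t_k$ of the first $T_k$ rounds are exploration rounds, so $n(1,T_k)\ge T_k-3t_k$. By Theorem 3,

$$\mathrm{CondReg}(1,n(1,T_k))\ge\frac{T_k-4t_k}3-\widetilde O(\sqrt{T_k})=\big(\tfrac13-o(1)\big)T_k.$$

The contribution of $\mathcal A(2)$ is nonnegative. Fatou's lemma gives $\liminf_k\mathrm{pseudoReg}(T_k)/T_k\ge1/3$. ∎

## E Proof of theorem 5

**The environments.** Let $\mu_k=2^{-k-2}$ and $\Delta_k=2^{-k^2}$. For $S\subseteq\{1,2,\dots\}$, define $\mathcal E_S$ by the following pairs (feature, reward). The constants $u_k\in(0,1/8]$ are chosen in step 1.

| Context | Probability | Action 1 | Action 2 |
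|---|---|---|---|
| toll | $1/4$ | $(e_1,0)$ | $(0,-1)$ |
| fixed | $1/2$ | $(e_2,1)$ | $(e_2,1)$ |
| level $k\ge1$ | $\mu_k$ | $(e_1,0)$ | $(u_ke_2,\ \pm1\text{ with mean }\Delta_k\mathbf 1\{k\in S\})$ |

**Step 1: LinUCB is regular when $S$ is finite.** On every history,

$$I_n(e_1)\ge\alpha_1/\sqrt{\lambda+n}>0,\qquad I_n(e_2)\le n/\lambda+\alpha_n/\sqrt\lambda.$$

So LinUCB never errs in the toll context. These bounds also let us choose $u_k$ so small that LinUCB surely plays action 1 at level $k$ at all internal times $n\le\Delta_k^{-4}$.

Suppose that the first $n-1$ contexts include at least $n/8$ toll contexts and at least $n/4$ fixed contexts. Then

$$I_n(e_1)\le\alpha_n\sqrt{8/n},\qquad I_n(e_2)\ge\frac{n}{8(\lambda+n)}.$$

For finite $S$ and all $n$ beyond a deterministic threshold, LinUCB then plays action 2 at every level in $S$, so its policy is optimal. The supposition fails with probability exponentially small in $n$. Hence the total conditional regret has finite $\psi_1$-norm.

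**Step 2: $\varepsilon$-greedy is regular, uniformly in $S$.** Exploration contributes $O(n^{2/3})$. The greedy action can be wrong only at a level $k\in S$.

Draw the rewards of action 2 at that level in advance, and let $\Sigma_i$ be the sum of the first $i$. Put $Q_k=1+\max\{i\ge0:\Sigma_i\le0\}$. Ville's inequality for the supermartingale $\exp(-\Delta_k\Sigma_i+i\Delta_k^2/2)$ gives $P(Q_k>m)\le e^{-m\Delta_k^2/2}$ for integers $m\ge0$.

Let $\tau_k$ be the time of the $Q_k$-th exploratory play of action 2 at level $k$. After $\tau_k$, the greedy action at that level is correct. The number of such plays by time $n$ is a sum of independent indicators with mean at least $\mu_kn^{2/3}/2$. Splitting at half this mean and using a Chernoff bound gives

$$P(\tau_k>n)\le3\exp\big(-\mu_k\Delta_k^2n^{2/3}/16\big).$$

Thus $Z_k=\mu_k^{1/2}\Delta_k\tau_k^{1/3}$ has $\psi_1$-norm bounded by an absolute constant. The greedy errors contribute at most

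$$\sum_{k\in S}\mu_k\Delta_k\min(n,\tau_k)\le n^{2/3}\sum_{k\in S}\mu_k^{1/2}Z_k.$$

Since $\sum_k\mu_k^{1/2}<\infty$, this has $\psi_1$-norm $O(n^{2/3})$, uniformly in $S$.

**Step 3: the lower bound.** Fix a rate-adaptive master, a finite $S$, and $s'\in(1/2,2/3)$. By steps 1 and 2, the master has exponent at most $1/2$ on $\mathcal E_S$. For a large $k\notin S$, put

$$m=\Delta_k^{-2}/64,\qquad T=\lceil m^{1/s'}\rceil\le\Delta_k^{-4}.$$

Let $X$ count the rounds up to $T$ in which $\varepsilon$-greedy is selected and explores. Such a round has a toll context and action 2 with probability $1/8$. So under $\mathcal E_S$,

$$EX\le8\,\mathrm{pseudoReg}(T)=o(m).$$

Let $N$ count the plays of action 2 at level $k$ up to round $T$. By the choice of $u_k$, all of them are made by $\varepsilon$-greedy. Define $\Sigma_i$ for this level as in step 2. Play number $i+1$ must be exploratory if $\Sigma_i\le0$. Therefore $N\ge m$ implies

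$$X\ge Z:=\#\{0\le i<m:\Sigma_i\le0\}.$$

Under $\mathcal E_S$ the walk $(\Sigma_i)$ is symmetric, so $EZ\ge m/2$. Since $Z\le m$, this gives $P(Z\ge m/4)\ge1/3$. By Markov's inequality for $X$,

$$P_{\mathcal E_S}(N<m)\ge1/3-o(1).$$

The event $\{N<m\}$ depends on the rewards at level $k$ only through the first $m$ of them. By Pinsker's inequality, their joint laws under $\mathcal E_S$ and $\mathcal E_{S\cup\{k\}}$ are within $\sqrt{m\Delta_k^2/2}<0.09$ in total variation. Hence $N<m$ has probability at least $0.24-o(1)$ under $\mathcal E_{S\cup\{k\}}$.

We have $\mu_k=T^{-o(1)}$ and $m=o(T\mu_k)$. With probability tending to one, level $k$ appears at least $T\mu_k/2$ times by round $T$. So for large $k$, with probability at least $1/5$ under $\mathcal E_{S\cup\{k\}}$, the gaps at level $k$ up to round $T$ sum to at least

$$T\mu_k\Delta_k/4=T^{1-s'/2-o(1)}.$$

We now iterate as in step 3 of appendix A. Start from $S=\varnothing$, take $s_i\downarrow1/2$, and add levels $k_i$ with $T_i\sum_{k\ge k_{i+1}}\mu_k\le1/10$. In the environment with $S=\{k_1,k_2,\dots\}$, each of the events above has probability at least $1/10$. Hence $\mathrm{pseudoReg}(T_i)\ge T_i^{3/4-o(1)}$. ∎
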